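# A short proof of asymptotic normality for kernel sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Zhu and Zhu that the kernel estimator of the sliced average variance estimation (SAVE) matrix is root $n$ consistent and asymptotically normal. One fourth moment inequality replaces both $U$-statistic projections and uniform convergence rates. The original hypotheses need two repairs. First, we assume that the negative part of the kernel has an integrable cube. This is automatic for bounded or nonnegative kernels, and no smaller power suffices. Second, a smooth response density can be bounded away from zero on a circle, but not on the line. On a circle we obtain all kernel orders and the whole original range of bandwidths. On a compact interval we also need $nh^4\to0$ and a positivity condition on the kernel, both automatic for nonnegative kernels. An example shows that this bandwidth restriction cannot be dropped.

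*AMS 2000 subject classification:* 62H12; 62G08; 62G20

*Keywords:* Asymptotic normality; Boundary bias; Dimension reduction; Kernel estimation; Sliced average variance estimation

## 1. Introduction

When a response $Y$ is regressed on a predictor $X$ of large dimension $p$, one often looks for a few linear combinations of $X$ that carry all its information about $Y$. Sliced inverse regression (SIR) [5] finds such combinations from the conditional mean of $X$ given $Y$, and sliced average variance estimation (SAVE) [1] finds them from the conditional covariance. Both methods use the eigenvectors of a matrix that has to be estimated by local averaging in $Y$.

For SIR, root $n$ consistency was established by Hsing and Carroll [4] and Zhu and Ng [15] for slicing, and by Zhu and Fang [14] for kernel smoothing. SAVE is more delicate. Li and Zhu [6] showed that, for a continuous response, its slicing estimator needs a bias correction. The main result of Zhu and Zhu [13, Theorem 1] is that an undersmoothed kernel estimator needs none.

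The proof in [13] multiplies out the SAVE matrix, linearizes each type of product, and approximates the resulting $U$-statistics by their projections. It takes about eleven pages, and it uses without proof the uniform consistency of the density estimator at the sample points. Nkou [9] follows a similar scheme for a recursive estimator. A more economical route is the general method of Newey [7] and Newey and McFadden [8, Section 8]; see also Doksum and Samarov [3]. That method linearizes only once, but it still needs two tools: sup-norm rates for smooth kernels and a projection lemma for $V$-statistics.

Is either tool necessary? We show that neither is. The fourth moment of a centered kernel sum is $O((nh)^{-2})$. Adding this bound over the $n$ sample points gives $O(1/(nh^2))$, which vanishes under the bandwidth condition of [13] and supplies all the uniformity we need. The linear term then splits into smoothed increments of the regression curve and smoothed noise. The increments are negligible even in absolute value, and the noise is handled by interchanging two sums.

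The individual devices have precedents. The single linearization is that of [7,8]. Conditioning on the design and moving the smoother onto the other factor are familiar from Robinson [10] and Speckman [12]. Delyon and Portier [2] also separate noise from signal and expand about the smoothed density, but they use degenerate $U$-statistics and a uniform consistency theorem. Our moment bound rests on the elementary fourth power case of Rosenthal's inequality [11]. What we add is the observation that this bound can do the work of both tools.

The statement in [13] cannot be kept exactly as printed, for two reasons.

- Its smoothness and positivity conditions on the density are incompatible on the real line. We treat both natural readings. For a response on a circle they hold verbatim, and we obtain the full range of bandwidths. For a response in a compact interval we need $nh^4\to0$ and positive partial integrals of the kernel, which is no restriction for nonnegative kernels.
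- In both readings, square integrability of the kernel is not enough. We add that its negative part has an integrable cube, and we show that this power is sharp.

Section 2 states the main theorem, and Section 3 gives counterexamples for the added conditions. The assumptions and all proofs are in the Appendix.

## 2. Asymptotic normality of the kernel estimator

As in [13], we work with the standardized predictor $Z$ and observe independent copies $(z_j,y_j)$, $j=1,\ldots,n$, of $(Z,Y)$. Let $f$ be the density of $Y$, and put

$$r(y)=E(Z|Y=y),\qquad R(y)=E(ZZ^T|Y=y),\qquad V=R-rr^T.$$

Regard $W=(Z,ZZ^T)$ and its conditional mean $m=(r,R)$ as vectors, with Euclidean norm $|\cdot|$, and write $w_j=(z_j,z_jz_j^T)$. For a kernel $K$ and a bandwidth $h$, set

$$k_{ij}=\frac1{nh}K\Big(\frac{y_i-y_j}{h}\Big),\qquad \hat f_j=\sum_{i=1}^nk_{ij},\qquad \hat m_j=\frac1{\hat f_j}\sum_{i=1}^nk_{ij}w_i .$$

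With $\Phi(r,R)=(I_p-R+rr^T)^2$, the SAVE matrix and its estimator [13, (2.5)] are

$$\Lambda=E\,\Phi(m(Y)),\qquad \Lambda_n=\frac1n\sum_{j=1}^n\Phi(\hat m_j).$$

Finally, let $Q=(Z-r(Y))(Z-r(Y))^T$ and, with $V=V(Y)$,

$$H(Z,Y)=I_p-\Lambda-2Q+QV+VQ-V^2. \tag{2.1}$$

Multiplying out (2.1) gives the entrywise formula (2.6) of [13].

**Theorem 1.** *Under conditions* (C1)–(C7) *of Section* A.1, *as $n\to\infty$,*

$$\sqrt n(\Lambda_n-\Lambda)=\frac1{\sqrt n}\sum_{j=1}^nH(z_j,y_j)+o_p(1). \tag{2.2}$$

*Consequently $\sqrt n(\Lambda_n-\Lambda)$ converges in distribution to a random matrix $\mathbf H$ such that, for every $\lambda\in\mathbb R^{p(p+1)/2}$, the variable $\lambda^T\operatorname{vech}(\mathbf H)$ is normal with mean zero and variance $\lambda^T\operatorname{Cov}(\operatorname{vech}H(Z,Y))\lambda$.*

Here vech stacks the entries on and below the diagonal. Conditions (C1)–(C5) are those of [13]. Conditions (C6) and (C7) are the two repairs described in the Introduction.

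## 3. Sharpness of the added conditions

The next result is not used in the proof of Theorem 1. It shows that the printed theorem becomes false if its hypotheses are made consistent, in either of the two ways above, and nothing is added.

**Theorem 2.** (i) *Let $2\le q<3$. Both on a circle and on an interval, there is an example with $\int|K|^q<\infty$ that satisfies every condition except* (C6), *and in which $\sqrt n(\Lambda_n-\Lambda)$ is not bounded in probability.*

(ii) *Let $1/8<c_1\le1/4$. On an interval, there is an example with $d=4$ that satisfies every condition except the inequality $c_1>1/4$ in* (C7)(b), *and in which $\sqrt n(\Lambda_n-\Lambda)$ has no centered normal limit.*

The examples also satisfy the hypotheses of [13] that we omit (see Remark A.1). We make no claim about the necessity of the positivity condition in (C7)(b).

## A. Appendix

### A.1. Assumptions

Let $Y$ take its values in $\mathcal Y$, and put $f=0$ outside $\mathcal Y$.

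- **(C1)** For some $d\ge2$, the function $f$ and each component of $mf$ have, on $\mathcal Y$, a bounded first derivative and a Lipschitz derivative of order $d-1$.
- **(C2)** $E|W|^4<\infty$.
- **(C3)** $K$ is real valued and even, vanishes outside $[-1,1]$, and satisfies $\int K=1$, $\int K^2<\infty$ and $\int t^iK(t)\,dt=0$ for $1\le i\le d-1$.
- **(C4)** $h$ is of exact order $n^{-c_1}$, where $1/(2d)<c_1<1/2$.
- **(C5)** $\inf_{\mathcal Y}f>0$.
- **(C6)** $\int K_-^3<\infty$, where $K_-=\max(-K,0)$.
- **(C7)** One of the following holds.
  - (a) $\mathcal Y$ has no boundary. It is the line, as in [13], or a circle, with differences taken along the shorter arc.
  - (b) $\mathcal Y$ is a compact interval, $c_1>1/4$, and $\int_{-s}^1K>0$ for $0\le s\le1$.

**Remark A.1.** Conditions (C1)–(C5) restate conditions (1) and (3)–(6) of [13]. We do not need their condition (2), or their linearity and constant variance conditions (2.1) and (2.2).

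No density on the whole line satisfies (C5). Requiring (C5) only where $f>0$ does not help, since a continuous density on the line takes arbitrarily small positive values. Our proof makes no use of this contradiction. It reads the same for the line and the circle, and the circle gives case (a) its content.

A nonnegative kernel has $d=2$, so it satisfies (C6) and the requirements of (C7)(b) automatically. This covers the kernel and the bandwidth order $n^{-1/3}$ used in the simulations of [13].

### A.2. Lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. For $y\in\mathcal Y$, define

$$f_h(y)=\int K(t)f(y+th)\,dt,\qquad \beta_h(y)=\int K(t)\{m(y+th)-m(y)\}f(y+th)\,dt .$$

The first lemma is the usual bias calculation.

**Lemma A.1.** *Under the conditions of Theorem* 1, *$f$ and $m$ are bounded and Lipschitz on $\mathcal Y$, and for large $n$*

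$$\inf_{\mathcal Y}f_h\ge c,\qquad \sup_{\mathcal Y}|\beta_h|\le Ch,\qquad E|\beta_h(Y)|=o(n^{-1/2}).$$

*Only the last assertion uses the inequality $c_1>1/4$ in* (C7)(b).

The second lemma is the moment inequality. Let $v_{ij}=v(z_i,y_i,y_j)$ be vectors such that $|v_{ij}|\le M_i=M(z_i,y_i)$ whenever $|y_i-y_j|\le h$. Put

$$\bar v(y)=E\Big\{\frac1hK\Big(\frac{Y-y}h\Big)v(Z,Y,y)\Big\},\qquad T_j=\sum_{i=1}^nk_{ij}v_{ij}-\bar v(y_j).$$

**Lemma A.2.** *Let $nh\ge1$, let $K$ be any function vanishing outside $[-1,1]$, and suppose that $\sup f+|K(0)|+\int K^2\le C_0$. The following bounds hold with $C$ depending only on $C_0$.*

(i) *If $\int K^4\le C_0nh$, then $E|T_j|^4\le C\,EM_1^4/(nh)^2$.*

(ii) *$E|T_j|^2\le C\,EM_1^2/(nh)$. If $M$ is constant, the same bound holds for $E(|T_j|^2\,|\,y_j)$.*

Part (ii) is needed only for kernels with $\int K^4=\infty$.

### A.3. Proofs of the theorems

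**Proof of Theorem 1.** Steps 1–3 are a complete proof when $\int K^4<\infty$, and so for every bounded kernel. Step 4 treats the remaining kernels.

Fix an entry $\phi$ of $\Phi$. On $\mathcal Y$, define the uniformly bounded functions $a=\nabla\phi(m)$ and $u=a/f_h$. Write $m_j,a_j,u_j$ for the values at $y_j$, and let $\epsilon_j=w_j-m_j$. We use four kernel sums:

$$\delta_j=\sum_ik_{ij}-f_h(y_j),\qquad e_j=\sum_ik_{ij}\epsilon_i,\qquad b_j=\sum_ik_{ij}(m_i-m_j),\qquad D_j=\sum_ik_{ij}u_i-a_j .$$

*Step 1: Moments.* Apply Lemma A.2(i) with $v_{ij}=1$, $\epsilon_i$, $m_i-m_j$ and $u_i$. The bounds $M_i$ are $1$, $|\epsilon_i|$, $Ch$ and $C$, and the centerings are $f_h$, $0$, $\beta_h$ and

$$\bar u(y)=\int K(t)\,a(y+th)\frac{f(y+th)}{f_h(y+th)}\,dt .$$

The function $\bar u$ is uniformly bounded. By continuity of $a$ and $f$, it tends to $a(y)$ at each interior point $y$ of $\mathcal Y$. Hence $E|\bar u(Y)-a(Y)|^4\to0$, and

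$$E\delta_j^4+E|e_j|^4\le\frac C{(nh)^2},\qquad E|b_j-\beta_h(y_j)|^4\le\frac{Ch^2}{n^2},\qquad E|D_j|^4\to0. \tag{A.1}$$

Since $nh^2\to\infty$, these bounds and Lemma A.1 give

$$E(\delta_j^2+|e_j|^2+|b_j|+|b_j|^2)\le C\Big(\frac1{nh}+\sqrt{\frac hn}+E|\beta_h(Y)|\Big)=o(n^{-1/2}). \tag{A.2}$$

*Step 2: Linearization.* Summed over $j$, the first two bounds in (A.1) are $O(1/(nh^2))=o(1)$. As $|\beta_h|\le Ch$, Markov's inequality yields

$$\max_j(|\delta_j|+|e_j|+|b_j|)=o_p(1).$$

In particular, all the $\hat f_j$ are positive with probability tending to one, and

$$\hat m_j=m_j+\frac{b_j+e_j}{f_h(y_j)+\delta_j}.$$

The function $(x,\delta)\mapsto\phi\big(m_j+x/(f_h(y_j)+\delta)\big)$ has gradient $(u_j,0)$ at the origin. Its second derivatives are bounded near the origin, uniformly in $j$ and $n$, because $m$ is bounded and $f_h\ge c$. Thus, with probability tending to one, for all $j$,

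$$|\phi(\hat m_j)-\phi(m_j)-u_j^T(b_j+e_j)|\le C(\delta_j^2+|e_j|^2+|b_j|^2). \tag{A.3}$$

Summing over $j$ and using (A.2), we obtain

$$\sum_j\phi(\hat m_j)=\sum_j\phi(m_j)+\sum_ju_j^Te_j+o_p(\sqrt n). \tag{A.4}$$

*Step 3: The linear term.* Because $k_{ij}=k_{ji}$,

$$\sum_ju_j^Te_j=\sum_i\Big(\sum_jk_{ij}u_j\Big)^T\epsilon_i=\sum_ia_i^T\epsilon_i+\sum_iD_i^T\epsilon_i .$$

Given $y_1,\ldots,y_n$, the $D_i$ are fixed and the $\epsilon_i$ are independent and centered. Therefore

$$E\Big(\frac1{\sqrt n}\sum_iD_i^T\epsilon_i\Big)^2=E(D_1^T\epsilon_1)^2\le\big(E|D_1|^4\,E|\epsilon_1|^4\big)^{1/2}\to0 .$$

So (A.4) becomes

$$\sum_j\phi(\hat m_j)=\sum_j\{\phi(m_j)+a_j^T\epsilon_j\}+o_p(\sqrt n).$$

To identify the summand, note that the derivative of $R-rr^T$ in the direction $W-m$ is

$$ZZ^T-R-(Z-r)r^T-r(Z-r)^T=Q-V.$$

Hence $\phi(m)+a^T(W-m)$ is the corresponding entry of

$$(I_p-V)^2-(I_p-V)(Q-V)-(Q-V)(I_p-V)=\Lambda+H(Z,Y).$$

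This proves (2.2). The matrix $H(Z,Y)$ is centered and square integrable, so the central limit theorem gives the second assertion.

*Step 4: Kernels with $\int K^4=\infty$.* Lemma A.2(ii) still gives (A.2). It also shows that $E(|D_1|^2|y_1)$ is bounded and tends to zero almost surely. By dominated convergence,

$$E(D_1^T\epsilon_1)^2\le E\{E(|D_1|^2|y_1)\,E(|\epsilon_1|^2|y_1)\}\to0,$$

so Step 3 stands. Only (A.3) has to be replaced.

For $0<\eta<1$, put $L=\min(K-\eta|K|,1/\eta)$ and $L_n=L\,1(|L|\le nh)$. By (C6), $\int|L|^3<\infty$. Since $\int|K-L|\to0$ as $\eta\to0$, we can fix $\eta$ so that $\int L_n(t)f(y+th)\,dt\ge c$ on $\mathcal Y$ for large $n$.

By Markov's inequality, $L$ and $L_n$ agree at all the points $(y_i-y_j)/h$, except with probability $O(n^2h/(nh)^3)=o(1)$. Moreover $\int L_n^4\le nh\int|L|^3$, so Lemma A.2(i) applies to $L_n$ with $v=1$. Summing over $j$ as in Step 2, we find that with probability tending to one

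$$\hat f_j-\eta\sum_i|k_{ij}|\ge\frac1{nh}\sum_iL\Big(\frac{y_i-y_j}h\Big)\ge\frac c2\qquad\text{for all }j .$$

This event depends only on $y_1,\ldots,y_n$. On it, $|b_j|\le C\hat f_j$, $\sum_ik_{ij}^2\le C\hat f_j^2$ and $|1/\hat f_j-1/f_h(y_j)|\le C|\delta_j|$.

As $\phi$ is quartic, its first order Taylor remainder at $m_j$ with increment $x$ is at most $C(|x|^2+|x|^4)$. Taking $x=(b_j+e_j)/\hat f_j$ gives (A.3) with the extra term $C|e_j/\hat f_j|^4$. By (A.5) below and the Cauchy–Schwarz inequality, on the same event,

$$E\big(|e_j/\hat f_j|^4\,\big|\,y_1,\ldots,y_n\big)\le\frac4{\hat f_j^4}\Big(\sum_ik_{ij}^2\Big)\sum_ik_{ij}^2E(|\epsilon_i|^4|y_i)\le C\sum_ik_{ij}^2E(|\epsilon_i|^4|y_i).$$

The right side has expectation $O(1/(nh))=o(n^{-1/2})$, so (A.4) holds again. □

**Proof of Theorem 2.** In both examples $p=1$, $h=n^{-c_1}$, and $Y$ is uniform on $[0,1]$.

(i) We may regard $[0,1]$ as an interval or as a circle. Let $Z=\pm1$ be a fair sign independent of $Y$. Then $\Lambda=0$ and $\Lambda_n=n^{-1}\sum_j(\hat g_j/\hat f_j)^4$, where $\hat g_j=\sum_lk_{lj}z_l$.

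Take $d=2$, and choose $c_1\in(1/4,1/2)$ with $\gamma=2-c_1-q(1-c_1)>0$. For $n\in N=\{8,16,32,\ldots\}$, choose disjoint symmetric sets $S_n\subset\{1/2<|t|<1\}$ of measure $n^{c_1-2}$, and put

$$K(t)=\frac{15}{16}(1-t^2)-\sum_{n\in N}n^{1-c_1}1_{S_n}(t),\qquad |t|\le1 .$$

The subtracted function has integral $1/4$, and its $q$th power has integral $\sum_{n\in N}n^{-\gamma}<\infty$. Hence (C3) and (C7) hold and $\int|K|^q<\infty$. The level sets of $K$ in $[-1,1]$ are countable and $K(0)>0$, so every $\hat f_j$ is nonzero almost surely.

For $n\in N$ and $i<j$, let

$$A_{ij}=\{h\le y_j\le1-h,\ (y_i-y_j)/h\in S_n\}.$$

Each of these events has probability $(1-2h)n^{-2}$, and any two of them intersect with probability at most $n^{-4}$. By Bonferroni's inequality, their union has probability at least $3/8-o(1)$.

On $A_{ij}$ we have $k_{ij}=-1+O(1/(nh))$. Given observations $i$ and $j$, the other observations contribute mean $1-2/n$ to $\hat f_j$ and mean zero to $\hat g_j$, with variances $O(1/(nh))$. Since $nh\ge\sqrt n$, Chebyshev's inequality shows that

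$$|\hat f_j|\le n^{-1/5}\quad\text{and}\quad|\hat g_j|\ge1/2$$

with conditional probability $1-o(1)$, uniformly on $A_{ij}$. As $\sum_{i<j}P(A_{ij})\le1$, it follows that along $N$

$$P(\sqrt n\,\Lambda_n\ge n^{3/10}/16)\ge3/8-o(1).$$

(ii) Let $Z=\pm\sqrt{2Y}$ with an independent fair sign, and take the fourth order kernel $K(t)=\frac38(3-5t^2)$ on $[-1,1]$. Then $m(y)=(0,2y)$ and $a(y)=(0,4y-2)$. For $0\le s\le1$, put

$$F(s)=\int_{-s}^1K=\frac12+\frac{9s-5s^3}8>0,\qquad J(s)=\int_s^1tK(t)\,dt=\frac3{32}(1-s^2)(1-5s^2).$$

The bias $\beta_h$ vanishes on $[h,1-h]$. At $y=sh$ and at $y=1-sh$ we have $u^T\beta_h=-4h(1-2sh)J(s)/F(s)$. Thus

$$E|\beta_h(Y)|^2=O(h^3),\qquad E\{u(Y)^T\beta_h(Y)\}=-8\kappa h^2+O(h^3),\qquad \kappa=\int_0^1\frac JF .$$

The function $J$ has integral zero, and it changes sign only at $s_0=5^{-1/2}$, from positive to negative. The function $F$ is concave with $F(s_0)<F(1)$, so $F<F(s_0)$ before $s_0$ and $F>F(s_0)$ after it. Therefore

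$$\kappa=\int_0^1J(s)\Big(\frac1{F(s)}-\frac1{F(s_0)}\Big)ds>0 .$$

The bounds (A.1) and (A.3), and the calculations of Step 3, do not use $c_1>1/4$. Keeping the term $u_j^Tb_j$ in (A.3), we get

$$\sqrt n(\Lambda_n-\Lambda)=\frac1{\sqrt n}\sum_jH(z_j,y_j)-8\kappa\sqrt n\,h^2\{1+o_p(1)\}+o_p(1).$$

The limit has mean $-8\kappa$ when $c_1=1/4$, and the sequence tends to $-\infty$ in probability when $c_1<1/4$. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** The functions $f$ and $mf$ are Lipschitz and integrable on $\mathcal Y$, and hence bounded. By (C5), $m$ is bounded and Lipschitz too, which gives $|\beta_h|\le Ch$.

If $[y-h,y+h]\subset\mathcal Y$, Taylor's formula and (C3) give, uniformly in $y$,

$$f_h(y)=f(y)+O(h^d),\qquad \int K(t)(mf)(y+th)\,dt=(mf)(y)+O(h^d).$$

So $f_h(y)\ge c$ and $\beta_h(y)=O(h^d)=o(n^{-1/2})$. In case (C7)(a) this covers every $y$.

In case (C7)(b) the remaining points have probability $O(h)$, so they contribute $O(h^2)=o(n^{-1/2})$ to $E|\beta_h(Y)|$. At distance $sh$ from an endpoint, $f_h(y)=f(y)\int_{-s}^1K+O(h)$. The last integral is continuous and positive for $s\in[0,1]$, so $f_h\ge c$ there as well. □

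**Proof of Lemma A.2.** For independent centered random vectors, expanding the fourth power gives

$$E\Big|\sum_i\xi_i\Big|^4\le\sum_iE|\xi_i|^4+3\Big(\sum_iE|\xi_i|^2\Big)^2. \tag{A.5}$$

Take $j=1$, write $k=k_{21}$, and let $E_1$ denote expectation given $y_1$. Then $T_1=\sum_i\xi_i$, where $\xi_i=k_{i1}v_{i1}-E_1(kv_{21})$. Given $y_1$, the $\xi_i$ are independent, and they are centered for $i\ge2$. Since $f$ is bounded,

$$E_1k^2\le\frac C{n^2h},\qquad E(k^2|z_2,y_2)\le\frac C{n^2h},\qquad E(k^4|z_2,y_2)\le\frac C{n^3h^2}, \tag{A.6}$$

where the last bound uses the hypothesis of (i).

By (A.5) and the Cauchy–Schwarz inequality,

$$E_1\Big|\sum_{i\ge2}\xi_i\Big|^4\le16n\,E_1(k^4M_2^4)+3n^2\,E_1(k^2)\,E_1(k^2M_2^4).$$

By (A.6), the right side has expectation at most $C\,EM_1^4/(nh)^2$. The same bound holds for the diagonal term, because

$$E|\xi_1|^4\le8K(0)^4(nh)^{-4}EM_1^4+8E(k^4M_2^4).$$

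This proves (i). Part (ii) follows from the first two bounds in (A.6) and

$$E_1|T_1|^2=E_1|\xi_1|^2+(n-1)E_1|\xi_2|^2\le2K(0)^2(nh)^{-2}E_1M_1^2+(n+1)E_1(k^2M_2^2).\qquad\square$$
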